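\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Weighted Kolmogorov Smirnov testing: exact rate of convergence
and finite size correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weighted Kolmogorov Smirnov (WKS) test of Charmpi and Ycart computes
p-values for gene sets of size $n$ from a Gaussian limit. Their
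convergence theorem comes with no rate. Here the error is identified: a
uniform expansion of the null distribution is proved, with an explicit
term of order $n^{-1/2}$ and a remainder that is smaller by a power of
$n$. The weight function $g$ is only assumed to be bounded and
measurable. To that order, the statistic is distributed as the maximum
of the absolute limit process, minus $g(\tau)/(6\sqrt n)$, where $\tau$ is the
point at which the maximum is reached. This extends a classical formula
for constant weights. It follows that the rate of convergence is
exactly $n^{-1/2}$, and that at each fixed level the test is
conservative for $n$ large enough. The leading error can be removed
without any additional simulation.
\end{abstract}

\section{Introduction}
Gene Set Enrichment Analysis \citep{Sub05} asks whether the genes of a
given set carry unusually large or small \emph{weights}, such as
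expression levels or fold-changes. \citet{CY15} gave that question an
asymptotic treatment. In their model, genes are points of $[0,1]$, and
weights are the values of a function $g\geqslant0$. Its primitive
$G(t)=\int_0^tg(u)\,\dd u$ is normalized by $G(1)=1$. A gene set of size
$n$ which is unrelated to the weights is described as follows.
\begin{center}
H0: The genes $U_1,\ldots,U_n$ are independent and uniform on $[0,1]$.
\end{center}
The Weighted Kolmogorov Smirnov (WKS) statistic is
\[
T_n^*=\sup_{t\in[0,1]}|Z_n(t)|\;,\quad\mbox{where}\quad
Z_n(t)=\sqrt n\left(
\frac{\sum_{k=1}^ng(U_k)\,\I_{U_k\leqslant t}}{\sum_{k=1}^ng(U_k)}-G(t)\right)
\]
(set $Z_n=0$ if the denominator vanishes). The main theorem of
\citet{CY15} states that for $g$ continuous and positive, $Z_n$
converges weakly to
\begin{equation}
\label{defZ}
Z(t)=X(t)-G(t)X(1)\;,\quad\mbox{where}\quad X(t)=\int_0^tg(u)\,\dd W_u\;,
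\end{equation}
and $W$ is a standard Brownian motion. The p-values are therefore read
from the Cumulative Distribution Function (CDF) $F$ of
$T=\sup_t|Z(t)|$. Many gene sets have only a few tens of elements, so
the error made in replacing the law of $T_n^*$ by $F$ matters.
\citet{CY15} examined it by simulation, and reported that the test is
conservative for small sets. The aim of this paper is to compute that error.

Let us review what is known. \citet{KNY17} gave fast approximations to
the limit law. \citet{Pou26} showed that the weak convergence holds if
and only if the weights are square integrable. For bounded weights, he
obtained the rate $n^{-1/4}$, up to logarithms, for related maxima over
a grid. The general coupling of suprema by \citet{CCK14} has accuracy
$n^{-1/6}$, up to logarithms. If $g$ has bounded variation, the
construction of \citet{KMT75} gives accuracy $n^{-1/2}\log n$: see
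\citet{CaYu24}. These are upper bounds, and they say nothing on the sign
of the error. For constant weights, the exact formulas of the classical
Kolmogorov Smirnov (KS) test lead to
\begin{equation}
\label{classical}
\P(T_n^*\leqslant x)=F(x)+\frac{F'(x)}{6\sqrt n}+O\Big(\frac1n\Big)\;.
\end{equation}
This is due to \citet{Cha56} and \citet{Kor60}: see \citet{PG76}, and
\citet{Vrb18} for its use as a correction. For boundary crossing by
random walks, the rate $n^{-1/2}$ goes back to \citet{Nag70}.
Corrections by the mean overshoot were developed by \citet{Sie79},
\citet{GM10}, \citet{Kee13}, and \citet{DTW26}, for flat or smooth
boundaries. Those results do not cover $T_n^*$. Here the jump sizes
vary arbitrarily with time, the boundary is not smooth, and it
depends on the endpoint of the path.

Almost surely, $|Z|$ reaches its maximum at a single point $\tau$
(section \ref{gauss}). The constant case being settled by
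(\ref{classical}), our result deals with all other bounded weights.

\begin{theo}
\label{th:main}
Let $g$ be a bounded measurable function from $[0,1]$ into
$[0,+\infty)$, with $G(1)=1$, which is not almost everywhere constant.
The derivative
\[
Q(x)=\frac{\dd}{\dd x}\,\E\big[\,g(\tau)\,\I_{T\leqslant x}\,\big]
\]
exists, and it is bounded and continuous. There is a constant $C$,
depending only on $g$, such that under H0, for all $n\geqslant1$,
\begin{equation}
\label{main}
\sup_{x\in\mathbb R}\left|\,\P(T_n^*\leqslant x)-F(x)-\frac{Q(x)}{6\sqrt n}\,\right|
\leqslant C\,n^{-\frac12-\frac1{500}}\;.
\end{equation}
Moreover, $Q(x)>0$ for all $x>0$.
\end{theo}

No regularity is required of $g$. It may vanish, and the law of $g(U_1)$
may be lattice. The exponent $1/500$ has not been optimized. The term
$Q(x)/(6\sqrt n)$ is exact: it gives the order of the error, its sign,
and a way to remove it (Corollary \ref{co:main}).

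Section \ref{proof} contains the proofs. Section \ref{stats} describes
the corrected test, discusses small p-values, and compares the
correction with that of the KS test.

\section{Theoretical background}
\label{proof}
The plan is as follows. For a Poisson sample to which a small Gaussian
component is added, the CDF of the statistic can be expressed through a
process with independent increments, killed outside an interval. Its
generator is compared with the Gaussian one. The difference has a bulk
term, which is odd and cancels by symmetry, and a boundary term, which
gives $Q/6$ (section \ref{killed}). It is then shown that passing to the
actual statistic costs less than $n^{-1/2}$ (section \ref{end}).

Expanding the equation solved by a crossing probability is the approach
of \citet{Kor60}; see also \citet{Kee13}. The lack of smoothness is
handled here by standard devices of partial differential equations:
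Aubin--Nitsche duality, a Caccioppoli estimate, and Hadamard's variation
of the domain. Using a few observations to smooth a nonlinear statistic
is familiar from Edgeworth expansions \citep{BGZ86}. The general
reference for Gaussian measures is \citet{Bog98}.

\subsection{Notations and coupling}
We may assume that $n$ is large. Let $M=\sup g$, $h=n^{-1/2}$,
$\ell=\log n$, and $H(t)=\int_0^tg^2(u)\,\dd u$. The functions $G$ and
$H$ are also viewed as measures; then $G(I)\leqslant H(I)^{1/2}$ and
$H(I)\leqslant MG(I)$. The supremum norm is $\|\cdot\|$. The $L^p$ norm
of a random variable, or of the supremum of a process, is $\|\cdot\|_p$.
Constants $c,C$ depend only on $g$, unless otherwise stated. We write
$A\lesssim B$ or $A=\tilde O(B)$ if $|A|\leqslant n^{o(1)}B$, uniformly
in all parameters other than $g$. An event holds \emph{with high
probability} (w.h.p.) if its complement has probability $O(n^{-10})$.
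The variables integrated below over such complements have $L^2$ norm
$O(n^2)$. These contributions are $O(n^{-3})$, and will be omitted. Let
\[
\xi_i(t)=g(U_i)\big(\I_{U_i\leqslant t}-G(t)\big)\;,\quad
\Sigma_k=\sum_{i\leqslant k}\xi_i\;,\quad
Y_k=h\sum_{i\leqslant k}(g(U_i)-1)\;,
\]
so that $Z_n=h\Sigma_n/(1+hY_n)$. By symmetrization and Doob's
inequality, the oscillations over an interval $I$ satisfy
\begin{equation}
\label{osc}
\|\osc_I\Sigma_k\|_2+\sqrt k\,\|\osc_IZ\|_2\leqslant C\sqrt{kH(I)}\;.
\end{equation}
By the bounded differences inequality, $\|\Sigma_k\|$ and $|Y_k|/h$ are
at most $\ell\sqrt k$ w.h.p.

We use the following theorem of \citet{Sak85}. For $p\geqslant2$,
independent centered variables $\eta_i$ can be coupled with independent
centered Gaussian variables $\eta_i'$ having the same variances, so that
$\E\max_j|\sum_{i\leqslant j}(\eta_i-\eta_i')|^p\leqslant C_p\sum_i\E|\eta_i|^p$.

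\begin{lemm}
\label{le:coupling}
For each $k\leqslant2n$, there is a coupling such that
$\|\Sigma_k-\sqrt k\,Z\|\lesssim1$, both w.h.p. and in $L^2$.
\end{lemm}
\begin{proof}
Fix $p\geqslant2$, on which constants may now depend. Call distance
between two processes the infimum, over all couplings, of the
$\|\cdot\|_p$ norm of their difference. It is enough to bound the
distance between $\Sigma_k$ and $\sqrt kZ$ by $C_*k^{1/p}$. The lemma then
follows from Markov's inequality, letting $p$ increase slowly with $n$.

Let $N$ be an independent Poisson variable with mean $k$. Over the $k$
intervals $((i-1)/k,i/k]$, the process
$\sum_{i\leqslant N}g(U_i)\I_{U_i\leqslant t}-kG(t)$ has independent
centered increments, with the same variances as those of $\sqrt kX$. The
oscillations of both processes on these intervals have bounded $p$-th
moments. By Sakhanenko's theorem, their distance is at most $Ck^{1/p}$.
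Applying the map $w\mapsto w-Gw(1)$ gives the same bound for $\Sigma_N$
and $\sqrt kZ$.

The Poisson size is removed by induction on $k$. Let $B=2\cdot4^p$,
$k\geqslant2B$, and $j=\lfloor k/B\rfloor$. Let $N'=N$ if
$|N-k|\leqslant j$, and $N'=k$ otherwise. With $Z$ independent of the
other variables, consider
\[
\Sigma_k\;,\quad \Sigma_{k-j}+\sqrt j\,Z\;,\quad
\Sigma_{k-j}+\sqrt{j+N'-k}\,Z\;,\quad\Sigma_{N'}\;,\quad\Sigma_N\;,\quad\sqrt k\,Z\;.
\]
The successive distances are at most $C_*j^{1/p}$, $C\|N-k\|_p/\sqrt j$,
$C_*(2j)^{1/p}$, $M\|N-k\|_{2p}^2/j$, and $Ck^{1/p}$. The first and the
third bounds come from the induction hypothesis. The sum is at most
$(C_*/2+C)k^{1/p}$. This closes the induction if $C_*$ is large enough.
\end{proof}

\subsection{The maximum of the limit process}
\label{gauss}
One has $G=\phi\circ H$, with $\int\phi'^2=\int_0^1\I_{g>0}\leqslant1$.
So on the time scale $H$, the process $Z$ is a Brownian bridge on
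$[0,H(1)]$, plus an independent multiple of a Cameron--Martin function
\citep[compare][]{KNY17}. Its law is absolutely continuous with respect
to that of the bridge. Hence $\tau$ is a.s. unique, and it has a density
with respect to $\dd H$. In particular $g(\tau)>0$ a.s. Denote by $s$
the sign of $Z(\tau)$.

Define $J=[t_0,t_1]$ by $H(t_0)=H(1)-H(t_1)=\ell^{-6}$. By Anderson's
inequality, $F(x)\leqslant C\ee^{-c/x^2}$. Together with Gaussian tail
bounds, this shows that w.h.p.
\begin{equation}
\label{range}
2/\ell\leqslant T\leqslant\ell/2\quad\mbox{and}\quad
\sup_{t\notin(t_0,t_1)}|Z(t)|\leqslant\ell^{-2}\;.
\end{equation}
Let $\mathcal B(\eta,r)$ be the event that some $t$ satisfies
$|Z(t)|\geqslant T-\eta$, together with either $|H(t)-H(\tau)|>r$ or
$sZ(t)<0$. Outside $\mathcal B(3\eta,r)$, and if $T>4\eta$, then for any
function $w$,
\begin{equation}
\label{local}
\|w-Z\|\leqslant\eta\quad\Longrightarrow\quad
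\|w\|=\sup\{\,s\,w(t)\;;\;|H(t)-H(\tau)|\leqslant r\,\}\;.
\end{equation}

\begin{lemm}
\label{le:gauss}
Let $\eta\leqslant\delta$ and $r$ belong to $[n^{-1},n^{-1/4}]$, and let
$x\in\mathbb R$.
\begin{enumerate}
\item[(a)] $\P(|T-x|\leqslant\delta)\lesssim\delta$.
\item[(b)] $\P(|T-x|\leqslant\delta\,,\,\mathcal B(\eta,r))\lesssim\delta\eta/\sqrt r$.
\item[(c)] For $\gamma$ measurable with $|\gamma|\leqslant1$, the function
$F_\gamma(x)=\E[\gamma(\tau)\I_{T\leqslant x}]$ has a derivative which is
bounded and $\frac12$-H\"older, with constants depending only on $g$.
\end{enumerate}
\end{lemm}
\begin{proof}
By (\ref{range}), we may take $x\geqslant1/\ell$ and restrict $Z$ to
$J$. Let $T^\pm=\max_J(\pm Z)$, reached at $\tau^\pm$, and let
$R=T^++T^-$. Let $\psi$ be a continuous piecewise linear function of $H(t)$,
vanishing at $t=0$ and $t=1$. Then
\begin{equation}
\label{split}
Z=\zeta\psi+Z^\perp\;,
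\end{equation}
where $\zeta$ is centered Gaussian, is independent of $Z^\perp$, and has
variance $1/\int(\dd\psi/\dd H)^2\,\dd H$.

Take $\psi=1$ on $J$. Given $Z^\perp$, the increments of $Z$ on $J$ are
known, hence so are $R$ and $\tau^\pm$. Each of $T^\pm$ is then Gaussian
with variance $\ell^{-6}/2$. This gives (a), and will be referred to as
the \emph{shift argument}.

Next we check that
\begin{equation}
\label{Rdens}
\P(|R-2x|\leqslant3\delta)\lesssim\delta\;.
\end{equation}
Cut $J$ into cells of $H$-measure between $\ell^{-6}$ and $2\ell^{-6}$.
W.h.p. $Z$ oscillates by at most $\ell^{-2}$ on each. So on the event in
(\ref{Rdens}), $R=\max_IZ-\min_{I'}Z$ for two non adjacent cells. Use
(\ref{split}) with $\psi=1$ on $I$ and $\psi=0$ on $I'$: that difference
has a density bounded by $C\ell^3$. There are $O(\ell^{12})$ pairs of
cells, hence (\ref{Rdens}).

For (b), assume by symmetry that $s=1$. If a near maximum has the
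opposite sign, then $|2T^+-R|\leqslant\eta$ and $|R-2x|\leqslant3\delta$.
By the shift argument and (\ref{Rdens}), this has probability
$\lesssim\eta\delta$. Otherwise, the following event $\mathcal B^+$
occurs: $Z(t)\geqslant T^+-\eta$ for some $t\in J$ with
$|H(t)-H(\tau^+)|>r$. It depends only on the increments on $J$. By the
shift argument, it suffices to prove $\P(\mathcal B^+)\lesssim\eta/\sqrt r$.

Cut $J$ into consecutive cells $I_j$ of $H$-measure between $r/3$ and
$r/2$. Let $\mathcal B_j$ be the event that $\tau^+\in I_j$, and that
$Z\geqslant T^+-\eta$ somewhere in $J$ to the right of $I_{j+1}$. In
(\ref{split}), let $\psi$ be $0$ to the left of $I_{j+1}$, rise to $1$
across $I_{j+1}$, and stay there until $t_1$. The standard deviation
$\sigma$ of $\zeta$ is at least $c\sqrt r$. Given $Z^\perp$, the values
of $\zeta$ for which the maximum is reached in $I_j$ form a half line
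$(-\infty,\zeta_*]$, possibly empty. The event $\mathcal B_j$ implies
$\zeta\in[\zeta_*-\eta,\zeta_*]$. The standard normal CDF satisfies
$\Phi'(u)\leqslant C\ell\,\Phi(u)$ for $u\geqslant-\ell$. Therefore
\[
\P(\mathcal B_j)\leqslant C\ell\,(\eta/\sigma)\,\P(\tau^+\in I_j)+\Phi(-\ell)\;.
\]
Summing over $j$, and arguing in the same way on the left, gives (b).

For (c), let $\omega=\I_{(x,x+\delta]}-\I_{(x-\delta,x]}$. When
$|T^+-x|\leqslant\delta$, the conditions $T^+>T^-$ and $R<2x$ are
equivalent, unless $|R-2x|\leqslant2\delta$. By (\ref{Rdens}) and the
shift argument,
\[
F_\gamma(x+\delta)-2F_\gamma(x)+F_\gamma(x-\delta)
=\sum_\pm\E\big[\gamma(\tau^\pm)\,\I_{R<2x}\,\omega(T^\pm)\big]+\tilde O(\delta^2)\;.
\]
The conditional densities of $T^\pm$ are $C\ell^6$-Lipschitz, and
$\int\omega=0$. So the sum is also $\tilde O(\delta^2)$. Choosing
$n=\lceil1/\delta\rceil$, the second difference is at most
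$C\delta^{3/2}$, for all $x$ and all $\delta>0$. For a bounded
continuous function, this implies that the derivative exists, and is
bounded and $\frac12$-H\"older \citep[chapter V, section 4]{Ste70}.
\end{proof}

The next lemma says that $Z$ carries little information about a small
part of itself.

\begin{lemm}
\label{le:hyper}
Let $Z=\varrho Z'+\sqrt{1-\varrho^2}Z''$, where $Z',Z''$ are independent
copies of (\ref{defZ}) and $0\leqslant\varrho\leqslant1/\ell$. Let
$\Theta$ be a real variable such that $(\Theta,Z')$ is independent of
$Z''$. Let $\vartheta(Z)=\E[\Theta\,|\,Z]-\E\Theta$. Outside an event of
probability $2\ee^{-\ell^2}$,
\[
|\vartheta(Z)|\leqslant3\ell\varrho\,\|\Theta\|_2\quad\mbox{and}\quad
|\vartheta(Z)+\vartheta(-Z)|\leqslant6\ell^2\varrho^2\|\Theta\|_2\;.
\]
\end{lemm}
\begin{proof}
Let $P_\varrho$ be the Ornstein--Uhlenbeck operator, which multiplies the
$k$-th Wiener chaos by $\varrho^k$. Then
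$\vartheta=P_{1/\ell}P_{\ell\varrho}\vartheta_0$, where
$\vartheta_0(Z')=\E[\Theta\,|\,Z']-\E\Theta$. On $L^2$, the norm of
$P_{\ell\varrho}$ is $\ell\varrho$ for centered functions, and
$(\ell\varrho)^2$ for centered even functions. By hypercontractivity
\citep{Nel73}, $P_{1/\ell}$ is a contraction from $L^2$ to
$L^{1+\ell^2}$. Markov's inequality concludes.
\end{proof}

\subsection{Expansion for a Poisson sample}
\label{killed}
Let $m=\lceil n^{74/75}\rceil$, $\rho=\sqrt{m/n}\sim n^{-1/150}$, and
$\lambda=n-m$. Let $N$ be Poisson with mean $\lambda$, and let
$(X^\circ,Z^\circ)$ be a copy of $(X,Z)$. They are independent of each
other and of the $U_i$. Define
\[
\tilde X(t)=h\Big(\sum_{i\leqslant N}g(U_i)\I_{U_i\leqslant t}-\lambda G(t)\Big)+\rho X^\circ(t)\;,
\qquad
\tilde Z=\tilde X-G\tilde X(1)=h\Sigma_N+\rho Z^\circ\;.
\]
Fix $x\in[1/(2\ell),2\ell]$ and $|y|\leqslant y_n=5M\sqrt\ell$. The
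processes $V=X-yG$ and $\tilde V=\tilde X-yG$ have independent
increments. With $g=g(t)$ and $d=hg(t)$, their generators at time $t$ are
\[
Lu=\tfrac12g^2u''-ygu'\;,\qquad
\tilde Lu=\tfrac12\rho^2g^2u''-ygu'+\lambda\big(u(\cdot+d)-u-du'\big)\;.
\]
Observe that $\lambda d^2=(1-\rho^2)g^2$. Let $A=\tilde L-L$, and let
$L^*u=\frac12g^2u''+ygu'$. Define
\[
\mathcal Kb(z)=\E\big[\,b(V(t_1))\,\I_{\sup_J|V|<x}\;\big|\;V(t_0)=z\,\big]\;,
\]
and define $\tilde{\mathcal K}$ likewise from $\tilde V$. Each is
dominated by convolution with a probability measure, so it is a
contraction of $L^2$.

In this section $I=(-x,x)$, and primes denote derivatives in $z$ inside
$I$. Functions on $I$, including derivatives, are extended by zero.
Boundary values of derivatives are taken from inside. The
scalar product and norm of $L^2(\dd z)$ are $\ip\cdot\cdot$ and
$|\cdot|_2$. For $u=u_t(z)$, let $\nn u^2=\int_J|u_t|_2^2\,\dd H(t)$. A
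\emph{solution} is a function which is bounded in $t$ with values in the
Sobolev space $\mathsf H_0^1(I)$, and such that $\partial_tu$ and $gu''$ belong to
$L^2(J\times I)$. The inequalities $|u|_2\lesssim|u'|_2$ and
$\sup|u'|\lesssim|u''|_2$, valid when $u(\pm x)=0$, will be used freely.

\begin{lemm}
\label{le:energy}
For $a\in\mathsf H_0^1(I)$ and $\nn k<\infty$, the problem
$\partial_tp=L^*p+g^2k$, $p_{t_0}=a$, has a solution such that
\begin{equation}
\label{H2}
\sup_t|p_t'|_2+\nn{p''}\lesssim|a'|_2+\nn k\;.
\end{equation}
The same holds for $L$, backward in time. For $b\in\mathsf H_0^1(I)$,
the problems $\partial_tq+Lq=0$ and $\partial_t\tilde q+\tilde L\tilde q=0$,
with $q_{t_1}=\tilde q_{t_1}=b$, have solutions. They satisfy
$q_{t_0}=\mathcal Kb$ and $\tilde q_{t_0}=\tilde{\mathcal K}b$.
\end{lemm}
\begin{proof}
By Galerkin's method in the sine basis, a priori estimates suffice.
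Testing the equation against $p$ gives $\nn{p'}\lesssim|a|_2+\nn k$,
because $\ip p{p'}=0$. Testing against $-p''$ gives
\[
\frac{\dd}{\dd t}|p'|_2^2+\tfrac12g^2|p''|_2^2
\leqslant4y^2\,\I_{g>0}\,|p'|_2^2+4g^2|k|_2^2\;.
\]
Write $\I_{g>0}\leqslant\I_{0<g<1/\ell}+\ell^2g^2$. The second part is
controlled by $\nn{p'}$. The first part yields the Gronwall factor
$\exp(4y_n^2\int_0^1\I_{0<g<1/\ell})=n^{o(1)}$. This proves (\ref{H2}).
The jump part of $\tilde Lu$ has norm at most $2\lambda hg|u'|_2$. So the
same computation gives the existence of $\tilde q$, with bounds depending
on $n$.

Let $u$ be $\tilde q$, mollified in $z$ at scale $\varepsilon$. The
coefficients do not depend on $z$, so $\partial_tu+\tilde Lu=0$ for
$|z|<x-\varepsilon$. Elsewhere, $u=O(\sqrt\varepsilon)$ for fixed $n$, by
the $\mathsf H_0^1$ bound. Apply It\^o's formula to $u_t(\tilde V(t))$, up
to the exit time from $(-x+\varepsilon,x-\varepsilon)$, and let
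$\varepsilon\to0$. This gives $\tilde q_{t_0}=\tilde{\mathcal K}b$. The
argument for $q$ is the same.
\end{proof}

From now on, $p,q,\tilde q$ denote these solutions, with $k=0$.

\begin{lemm}
\label{le:kernel}
If $|a'|_2+|b'|_2\lesssim1$, then
\[
\ip a{\tilde{\mathcal K}b}=\ip a{\mathcal Kb}
+\frac{(1-\rho^2)h}6\int_Jg\,\big(p_t'(x)q_t'(x)-\ip{p_t'}{q_t''}\big)\,\dd H
+\tilde O(\rho^{-4}h^{3/2})\;,
\]
and the integral is $\tilde O(1)$.
\end{lemm}
\begin{proof}
The last assertion follows from (\ref{H2}). Let $e=\tilde q-q$.
Differentiating $\ip{p_t}{\tilde q_t}$ and $\ip{p_t}{q_t}$ gives
\begin{equation}
\label{duhamel}
\ip a{\tilde{\mathcal K}b}-\ip a{\mathcal Kb}
=\int_J\ip p{Aq}\,\dd t+\int_J\ip p{Ae}\,\dd t\;.
\end{equation}
Let $u,v\in\mathsf H^2(I)\cap\mathsf H_0^1(I)$. Taylor's formula for
$\sigma\mapsto\ip v{u(\cdot+\sigma)}$ yields
\begin{equation}
\label{form}
\ip v{Au}=\lambda\int_0^d(d-\sigma)\,\ip{v'}{u'-u'(\cdot+\sigma)}\,\dd\sigma\;.
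\end{equation}
Taking into account the jump of $u'$ at $x$,
\begin{equation}
\label{jump}
\ip{v'}{u'-u'(\cdot+\sigma)}=u'(x)\int_{x-\sigma}^xv'(z)\,\dd z
-\int_0^\sigma\ip{v'(\cdot-\sigma')}{u''}\,\dd\sigma'\;.
\end{equation}
The left side also equals $\ip{v'-v'(\cdot-\sigma)}{u'}$, which gives a
symmetric formula with the jump of $v'$ at $-x$. Let $I^\pm$ be the set of
points of $I$ within distance $Mh$ of $\pm x$. The two formulas give
\begin{align}
|\ip v{Au}|&\lesssim g^2\,|u''|_2\,\big(h|v'|_2+h^{1/2}|v'\I_{I^+}|_2\big)\;,\label{up}\\
|\ip v{Au}|&\lesssim g^2\,|v''|_2\,\big(h|u'|_2+h^{1/2}|u'\I_{I^-}|_2\big)\;.\label{down}
\end{align}
In particular, $|\ip v{Au}|\lesssim g^2h|u''|_2|v''|_2$. The bounds
(\ref{up}) and (\ref{down}) involve opposite ends of $I$, because all
jumps are upward. The estimate of the remainder rests on that fact.

\emph{Main term.} For $\sigma\leqslant d$, one has
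$\int_{x-\sigma}^xp'=\sigma p'(x)+O(h^{3/2}|p''|_2)$ and
$|p'(\cdot-\sigma)-p'|_2\lesssim h^{1/2}|p''|_2$. Moreover
$\lambda\int_0^d(d-\sigma)\sigma\,\dd\sigma=(1-\rho^2)hg^3/6$. By
(\ref{form}) and (\ref{jump}),
\[
\ip p{Aq}=\frac{(1-\rho^2)hg^3}6\big(p'(x)q'(x)-\ip{p'}{q''}\big)
+\tilde O\big(h^{3/2}g^2|p''|_2|q''|_2\big)\;.
\]
By (\ref{H2}), the error integrates to $\tilde O(h^{3/2})$.

\emph{Global bounds on $e$.} One has $\partial_te+\tilde Le=-Aq$ and
$e_{t_1}=0$. Also,
\[
-\ip u{\tilde Lu}=\tfrac12\rho^2g^2|u'|_2^2+\tfrac\lambda2|u(\cdot+d)-u|_2^2
\geqslant\tfrac12\rho^2g^2|u'|_2^2\;.
\]
Testing against $e$ and using (\ref{up}) gives
$\nn{e'}\lesssim\rho^{-2}h^{1/2}$. Let $v$ solve
$\partial_tv=L^*v+g^2e$, with $v_{t_0}=0$. By (\ref{H2}),
$\nn{v''}\lesssim\nn e$. Differentiating $\ip{v_t}{e_t}$, then using
(\ref{down}),
\[
\nn e^2=\int_J\ip v{Aq+Ae}\,\dd t\lesssim\nn e\,\big(h+h^{1/2}\nn{e'}\big)\;.
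\]
Hence $\nn e\lesssim\rho^{-2}h$.

\emph{Bound near $-x$.} Let $\psi(z)$ be smooth, equal to $1$ for
$z\leqslant-x/2$ and to $0$ for $z\geqslant x/2$, with $\psi,\psi',\psi''$
all $\tilde O(1)$. The function $u=\psi e$ satisfies
\[
\partial_tu+\tilde Lu=-\psi Aq+\big(\tilde L(\psi e)-\psi\tilde Le\big)\;.
\]
Test against $u$. Since $\psi u$ vanishes on $I^+$, (\ref{up}) gives
$|\ip{\psi u}{Aq}|\lesssim hg^2|q''|_2|u'|_2$. The last term contributes
the scalar product of $e$ with
\[
-\tfrac12\rho^2g^2(\psi''u+2\psi'u')-yg\psi'u
+\lambda\big((\psi-\psi(\cdot-d))\,u(\cdot-d)-d\psi'u\big)\;.
\]
The $L^2$ norm of that function is $\lesssim g^2|u'|_2+g|u|_2$. Therefore
\[
\sup_t|u_t|_2^2+\rho^2\nn{u'}^2\lesssim
\big(h+\nn e\big)\big(\nn{u'}+\sup_t|u_t|_2\big)\;,
\]
and $\nn{e'\I_{I^-}}\leqslant\nn{u'}\lesssim\rho^{-4}h$. By (\ref{down}),
the last integral in (\ref{duhamel}) is
$\lesssim h\nn{e'}+h^{1/2}\nn{e'\I_{I^-}}\lesssim\rho^{-4}h^{3/2}$.
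\end{proof}

The data $a,b$ will now be chosen. Let $\chi$ be a smooth even cutoff
with values in $[0,1]$, equal to $1$ for $|z|\leqslant1/(4\ell)$ and to
$0$ for $|z|\geqslant1/(3\ell)$, with $|\chi'|\leqslant C\ell$. Let $\nu$
be the centered normal density with variance $\ell^{-6}$. It is the
density of both $X(t_0)$ and $X(1)-X(t_1)$. Set
\begin{equation}
\label{data}
a_y(z)=\chi(z)\,\nu\big(z+yG(t_0)\big)\;,\qquad
b_y(z)=\chi(z)\,\nu\big(y(1-G(t_1))-z\big)\;.
\end{equation}
With $p,q$ the solutions for these data, let
\[
\pi_y(x,t)=\tfrac12\big(p_t'(x)q_t'(x)+p_t'(-x)q_t'(-x)\big)\;,\qquad
\Pi(x,t)=\int_{-y_n}^{y_n}\pi_y(x,t)\,\dd y\;.
\]

\begin{lemm}
\label{le:density}
On $(1/(2\ell),2\ell)\times J$, the law of $(T,\tau)$ is within
$O(n^{-10})$ of $\Pi(x,t)\,\dd x\,\dd H(t)$ in total variation. Moreover,
$\int_J\Pi(x,t)^2\,\dd H(t)\lesssim1$.
\end{lemm}
\begin{proof}
Since $p'$ vanishes somewhere in $I$, $p'(\pm x)^2\leqslant2|p'|_2|p''|_2$,
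and likewise for $q$. The second assertion follows from (\ref{H2}).

Let $\mathbb Q_y$ be the law of $V$ on $J$, started from $a_y(z)\,\dd z$ and
weighted by $b_y(V(t_1))$. Conditioning on $X(1)=y$ shows that
$\int_{-y_n}^{y_n}\mathbb Q_y\,\dd y$ is the law of $Z$ on $J$, weighted by
$\chi(Z(t_0))\chi(Z(t_1))\I_{|X(1)|\leqslant y_n}$. That weight is $1$
w.h.p. Let $T_V$ and $\tau_V$ be the maximum of $|V|$ on $J$ and its
location. It suffices to show that under $\mathbb Q_y$, they have density
$\pi_y$ on the stated set.

Let $\gamma$ be a smooth function of $H(t)$, vanishing at $t_0$ and
$t_1$, with time derivative $\dot\gamma$. Let
$T^\varepsilon=\max_J\ee^{-\varepsilon\gamma}|V|$. The generator of
$\ee^{-\varepsilon\gamma}V$ is
\[
L^\varepsilon u=\tfrac12\ee^{-2\varepsilon\gamma}g^2u''
-y\ee^{-\varepsilon\gamma}gu'-\varepsilon\dot\gamma\,zu'\;.
\]
Let $q^\varepsilon$ solve the backward problem for $L^\varepsilon$. The
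proof of Lemma \ref{le:energy} applies to it, if the scaling is undone
before mollifying. As in (\ref{duhamel}),
$\mathbb Q_y(T^\varepsilon<x)-\mathbb Q_y(T_V<x)=\int_J\ip p{(L^\varepsilon-L)q^\varepsilon}\,\dd t$.
The energy estimate gives $\nn{(q^\varepsilon-q)'}=O(\varepsilon)$ for fixed $n$,
uniformly in $x$. Therefore,
\begin{equation}
\label{hadamard}
\partial_\varepsilon\mathbb Q_y(T^\varepsilon<x)\big|_{\varepsilon=0}
=\int_J\big(-\gamma g^2\ip p{q''}+\gamma yg\ip p{q'}-\dot\gamma\ip p{zq'}\big)\,\dd t\;.
\end{equation}
From the equations for $p$ and $q$,
\[
\frac{\dd}{\dd t}\ip p{zq'}=\ip{L^*p}{zq'}+\ip{p+zp'}{Lq}
=g^2x\,\pi_y+g^2\ip p{q''}-yg\ip p{q'}\;.
\]
After an integration by parts in $t$, (\ref{hadamard}) equals
$x\int_J\gamma\,\pi_y\,\dd H$. On the other hand, $\tau_V$ is a.s. unique
by the Cameron--Martin theorem, so that
$\partial_\varepsilon T^\varepsilon|_{\varepsilon=0}=-\gamma(\tau_V)T_V$.
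Integrate (\ref{hadamard}) against a smooth function $\omega(x)$,
compactly supported in $(1/(2\ell),2\ell)$:
\[
\int\omega(T_V)\,T_V\,\gamma(\tau_V)\,\dd\mathbb Q_y
=\iint\omega(x)\,x\,\gamma(t)\,\pi_y(x,t)\,\dd H(t)\,\dd x\;.
\]
When $T_V>1/(2\ell)$, the cutoff prevents $\tau_V$ from being an endpoint
of $J$. So this identity determines the law.
\end{proof}

\begin{prop}
\label{pr:poisson}
For $x\in[1/(2\ell),2\ell]$,
\[
\P(\|\tilde Z\|<x)=F(x)+\frac h6\int_Jg(t)\,\Pi(x,t)\,\dd H(t)+\tilde O(\rho^2h)\;.
\]
\end{prop}
\begin{proof}
By Bernstein's maximal inequality, w.h.p. $|\tilde X(1)|\leqslant y_n$, and
$|\tilde Z|\leqslant\ell^{-2}$ outside $(t_0,t_1)$. Conditioning on the
endpoint as above gives, up to $O(n^{-10})$,
\[
F(x)=\int_{-y_n}^{y_n}\ip{a_y}{\mathcal Kb_y}\,\dd y\;,\qquad
\P(\|\tilde Z\|<x)=\int_{-y_n}^{y_n}\ip{\tilde a_y}{\tilde{\mathcal K}\tilde b_y}\,\dd y\;.
\]
Here $\tilde a_y,\tilde b_y$ are defined by (\ref{data}), with $\nu$ replaced
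by the densities of $\tilde X(t_0)$ and $\tilde X(1)-\tilde X(t_1)$ respectively.

For either of these two variables, the characteristic exponent at
$|u|\leqslant\ell^5$ is $-\ell^{-6}u^2/2+h\beta(iu)^3+O(h^2u^4)$, for some
bounded real $\beta$. Its real part is at most $-c\ell^{-6}u^2$ for
$|u|\leqslant1/(Mh)$, and at most $-\rho^2\ell^{-6}u^2/2$ for all $u$. By
Plancherel's theorem, the density equals $\nu-h\beta\nu'''+\tilde O(h^2)$
in $L^2$. Thus $\tilde a_y=a_y+ha_y^1+\tilde O(h^2)$ and
$\tilde b_y=b_y+hb_y^1+\tilde O(h^2)$ in $L^2$. Under the reflection
$(y,z)\mapsto(-y,-z)$, the functions $a,b$ are even, and $a^1,b^1$ are
odd. Use the contraction property of $\tilde{\mathcal K}$, and apply Lemma
\ref{le:kernel} to the pairs $(a,b)$, $(a^1,b)$, $(a,b^1)$:
\[
\ip{\tilde a_y}{\tilde{\mathcal K}\tilde b_y}
=\ip{a_y}{\mathcal Kb_y}+h\ip{a_y^1}{\mathcal Kb_y}+h\ip{a_y}{\mathcal Kb_y^1}
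+\frac h6\int_Jg\big(p'(x)q'(x)-\ip{p'}{q''}\big)\dd H+\tilde O(\rho^2h)\;.
\]
The Gaussian problem is invariant under the reflection. So
$\ip{a_y^1}{\mathcal Kb_y}$, $\ip{a_y}{\mathcal Kb_y^1}$, and $\ip{p'}{q''}$
are odd in $y$, and they integrate to zero. The even part of
$p'(x)q'(x)$ is $\pi_y$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{end}
One more lemma is needed. It shows that $\xi_1(t)$ is far from lattice
for most $t$, even if $g(U_1)$ is lattice. It is the only place where $g$
has to be non constant. Let $\varphi_t$ be the characteristic function of
$\xi_1(t)$.

\begin{lemm}
\label{le:lattice}
Let $\theta=n^{-1/200}$, $\varepsilon=n^{-1/40}$, and fix $c_0>0$. Let
$\mathcal E$ be the set of $t\in J$ such that
$|\varphi_t(u)|>1-\varepsilon^2$ for some $u$ with
$c_0\leqslant|u|\leqslant1/\theta$. Then $H(\mathcal E)\lesssim\theta$.
\end{lemm}
\begin{proof}
Cut $[0,1]$ into $\lceil1/\theta\rceil$ intervals of equal length. Let $I$
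be one of them that meets $J$. Let $I_-,I_+$ be the parts of $[0,1]$ to
its left and to its right; then $H(I_\pm)\geqslant\ell^{-6}/2$. Set
$v(I)=\sum_\pm\min_\mu\int_{I_\pm}(g-\mu)^2$. We claim that
$v(I)\geqslant c\theta$, except for at most four intervals. If $g$ is a.e.
a step function with a single jump, it suffices to discard the intervals
at or next to the jump. Otherwise $v(\{t\})>0$ for all $t\in[0,1]$, and $v(I)$
is bounded below by continuity.

Fix a non exceptional $I$. Let $U$ be uniform on $I_-\cup I_+$, and let
$\Xi=(g\I_{I_-},-g\I_{I_+})(U)$. For a unit vector $(\alpha,\beta)$, let
$\mu$ and $\sigma^2$ be the mean and variance of $\alpha\Xi_1+\beta\Xi_2$. Then
\[
\int_{I_-}(\alpha g-\mu)^2+\int_{I_+}(\beta g+\mu)^2\leqslant\sigma^2\;.
\]
Suppose for instance that $I_-$ contributes at least half of $v(I)$. It
follows successively that $|\alpha|$, $|\mu|$, and $|\beta|$ are
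$\lesssim\sigma/\sqrt\theta$. Hence $\theta\lesssim\sigma^2$. Since $\Xi$
is bounded by $M$, its characteristic function $\varphi$ satisfies
\begin{equation}
\label{nondeg}
\theta|\omega|^2\lesssim1-|\varphi(\omega)|\quad\mbox{for }|\omega|\leqslant1/(2M)\;.
\end{equation}

If $t\in\mathcal E\cap I$, then $|\varphi(\omega)|>1-2\varepsilon^2$ at some
point $\omega=u\,(1-G(t),G(t))$, with $c_0\leqslant|u|\leqslant1/\theta$.
The function $(1-|\varphi|)^{1/2}$ is even and subadditive, because
$2-2|\varphi(\omega)|=\min_{\mu\in\mathbb R}\E|\ee^{i\omega\cdot\Xi}-\ee^{i\mu}|^2$.
Cover $[-1/\theta,1/\theta]^2$ by $O(\theta^{-2})$ squares of diameter
$1/(2M)$. By (\ref{nondeg}), two such points in the same square are at
distance $\lesssim\varepsilon\theta^{-1/2}$. So are the corresponding values
$G(t)=\omega_2/(\omega_1+\omega_2)$. Thus
$H(\mathcal E\cap I)\leqslant MG(\mathcal E\cap I)\lesssim\varepsilon\theta^{-5/2}$.
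Summing over $I$ gives
$H(\mathcal E)\lesssim\theta+\varepsilon\theta^{-7/2}\leqslant2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\delta=hn^{1/50}$. Let $\kappa$ be a variable with a fixed smooth even
density, supported in $[-1,1]$. For a given $x$, set
$f(z)=\P(z<x+\delta\kappa)$. Then $-f'$ is the density of $x+\delta\kappa$,
and $|f''|\leqslant C\delta^{-2}$. By Lemma \ref{le:gauss}(a),
$\E|f'(T)|\lesssim1$. It will be shown that
\begin{equation}
\label{goal}
\P(T_n^*\leqslant x)=\E f(T)-\frac h6\,\E[f'(T)g(\tau)]+\tilde O(hn^{-1/400})\;.
\end{equation}
By Lemma \ref{le:gauss}(c), $Q$ exists and is bounded and continuous.
The same lemma gives $\E f(T)=F(x)+O(\delta^{3/2})$ and
$-\E[f'(T)g(\tau)]=Q(x)+O(\delta^{1/2})$. So (\ref{goal}) implies
(\ref{main}).

For $x\notin[1/\ell,\ell]$, (\ref{goal}) follows from (\ref{range}) and
Lemma \ref{le:coupling}. Let $x\in[1/\ell,\ell]$. Integrate Proposition
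\ref{pr:poisson} against $-f'$, and use Lemma \ref{le:density}. This gives
(\ref{goal}) with $\E f(\|\tilde Z\|)$ on the left side. It remains to pass
from $\P(T_n^*\leqslant x)$ to $\E f(\|\tilde Z\|)$, which takes three steps.

\medskip\noindent
\emph{Step 1: $\P(T_n^*\leqslant x)=\E f(T_n^*)+\tilde O(hn^{-1/400})$.}

Let $m_0=\lceil n^{1/10}\rceil$, $n'=n-m_0$, and $\delta_1=h\sqrt{m_0}$.
Couple $\Sigma_{n'}$ with $\sqrt{n'}Z$ by Lemma \ref{le:coupling},
independently of the last $m_0$ points. Let $\mathcal F$ be the
$\sigma$-field generated by $Z,U_1,\ldots,U_{n'}$. Set
\[
D=h(\Sigma_n-\Sigma_{n'})\;,\qquad T'=\frac{\|h\Sigma_{n'}\|}{1+hY_{n'}}\;,\qquad
T''=T'+sD(\tau)\;.
\]
For some $\eta$ with $\delta_1\leqslant\eta\lesssim\delta_1$, the quantities
$\|h\Sigma_{n'}-Z\|$, $\|h\Sigma_n-Z\|$, and $|T_n^*-T|$ are at most $\eta$
w.h.p. So only the event $\mathcal A=\{|T-x|\leqslant3\eta\}$ contributes
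to the difference to be bounded. It belongs to $\mathcal F$, and
$\P(\mathcal A)\lesssim\delta_1$.

Let $\Omega$ be the oscillation of $D$ on $\{|H(t)-H(\tau)|\leqslant h\}$.
By (\ref{osc}), $\E[\Omega^2|\mathcal F]\leqslant C\delta_1^2h$. By
(\ref{local}), $|T_n^*-T''|\leqslant2\Omega+\tilde O(h\delta_1)$ w.h.p.
outside $\mathcal B(3\eta,h)$. Lemma \ref{le:gauss}(b) and Chebyshev's
inequality give
\begin{equation}
\label{Tsecond}
\P\big(\mathcal A\,,\,|T_n^*-T''|>3h^{5/4}\big)
\lesssim\delta_1^2h^{-1/2}+\delta_1^3h^{-3/2}\lesssim hn^{-1/10}\;.
\end{equation}

Given $\mathcal F$, the variable $sD(\tau)/h$ is a sum of $m_0$
independent copies of $s\xi_1(\tau)$. These are centered and bounded by
$M$. When $\tau\in J$, their variance is
$(1-G(\tau))^2H(\tau)+G(\tau)^2(H(1)-H(\tau))\geqslant\ell^{-6}/2$. Let
$\Gamma$ be the one-term Edgeworth approximation to the conditional CDF of
$sD(\tau)/\delta_1$. Then $|\Gamma'|+|\Gamma''|\lesssim1$. Let
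\[
\Delta=\sup_z\big|\,\P(T''\leqslant z\,|\,\mathcal F)-\Gamma((z-T')/\delta_1)\,\big|\;.
\]
By the Berry--Esseen theorem, $\Delta\lesssim m_0^{-1/2}$. Now use
Esseen's smoothing inequality, with the third order expansion of
$\log\varphi_\tau(u)$ on $|u|\leqslant c_0=c_0(M)$
\citep[chapters V and VI]{Pet75}:
\[
\Delta\lesssim m_0^{-1}+\theta m_0^{-1/2}
+\sup_{c_0\leqslant|u|\leqslant1/\theta}|\varphi_\tau(u)|^{m_0}\;.
\]
If $\tau\notin\mathcal E$, the supremum is at most $\exp(-n^{1/20})$, and
$\Delta\lesssim\theta m_0^{-1/2}$. By Lemmas \ref{le:density} and
\ref{le:lattice}, and the Cauchy--Schwarz inequality,
$\P(\mathcal A,\tau\in\mathcal E)\lesssim\delta_1\theta^{1/2}$.

Finally, consider $\Gamma((z-T')/\delta_1)$ as a function of $z$. Moving $z$
by $3h^{5/4}$ changes it by $\tilde O(h^{5/4}/\delta_1)$. Since
$\E\kappa=0$, its average over $z=x+\delta\kappa$ differs from its value at
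$x$ by $\tilde O(\delta^2/\delta_1^2)$. Together with (\ref{Tsecond}),
\[
|\P(T_n^*\leqslant x)-\E f(T_n^*)|\lesssim
hn^{-1/10}+h^{5/4}+\delta^2/\delta_1+h\theta+h\theta^{1/2}\lesssim hn^{-1/400}\;.
\]

\medskip\noindent
\emph{Step 2: $\E f(T_n^*)=\E f(\|h\Sigma_n\|)+\tilde O(hn^{-1/200})$.}

Let $K=\lceil n^{1/100}\rceil$. Form $K$ groups of $\lfloor n/K\rfloor$
points, which leaves out fewer than $K$ points. Couple the groups
independently with Gaussian processes $Z^{(1)},\ldots,Z^{(K)}$, and let
$Z=K^{-1/2}\sum_jZ^{(j)}$. W.h.p. $\|h\Sigma_n-Z\|\lesssim Kh$, and
$T_n^*=\|h\Sigma_n\|-hY_nT+\tilde O(Kh^2)$. Hence, w.h.p.
\[
f(T_n^*)-f(\|h\Sigma_n\|)=-hY_nTf'(T)
+\tilde O(Kh^2\delta^{-2})\,\I_{|T-x|\leqslant2\delta}\;.
\]
The last term has expectation $\lesssim Kh^2/\delta\lesssim hn^{-1/100}$.
Write $Y_n=\sum_j\Theta_j+O(Kh)$, where $\Theta_j$ is the contribution of
group $j$. It is centered, and $\|\Theta_j\|_2\leqslant MK^{-1/2}$. The
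variable $Tf'(T)$ is an even function of $Z$. So the second bound of Lemma
\ref{le:hyper}, with $\varrho=K^{-1/2}$, gives
$|\E[\Theta_jTf'(T)]|\lesssim K^{-3/2}$. Thus
$|\E[Y_nTf'(T)]|\lesssim K^{-1/2}$, as required.

\medskip\noindent
\emph{Step 3: $\E f(\|h\Sigma_n\|)=\E f(\|\tilde Z\|)+\tilde O(hn^{-1/300})$.}

We begin with a linearization. Let $w_1,w_2$ be processes within distance
$\eta$ of $Z$ w.h.p., where $h\leqslant\eta\leqslant\delta/3$, and let
$D=w_2-w_1$. Cut $[0,1]$ into cells of $H$-measure between $r$ and $2r$. Pick
a point $u_l$ in cell $l$. Let $\Omega_l$ be the oscillation of $D$ on the
union of that cell and its neighbors, and let $l^*$ be the index of the cell
containing $\tau$. By (\ref{local}), w.h.p. outside $\mathcal B(3\eta,r)$, the
difference $\|w_2\|-\|w_1\|$ is within $\Omega_{l^*}$ of $sD(u_{l^*})$.
Taylor's formula and Lemma \ref{le:gauss}(a,b) give
\begin{equation}
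\label{linear}
\big|\E f(\|w_2\|)-\E f(\|w_1\|)\big|\lesssim
\frac{\eta^2}\delta+\frac{\eta^2}{\sqrt r}
+\big|\E[sf'(T)D(u_{l^*})]\big|+\E\big[|f'(T)|\,\Omega_{l^*}\big]\;.
\end{equation}
Since $s,T,l^*$ are functions of $Z$, each $D(u_l)$ and $\Omega_l$ can be
replaced here by its conditional expectation given $Z$.

Let $\Psi(k,i)=\E f(\|h\Sigma_k+h\sqrt i\,Z^\circ\|)$, with $Z^\circ$
independent of the sample. We claim that if $0\leqslant j\leqslant2m$ and
$|i+j+k-n|\leqslant\ell\sqrt n$, then
\begin{equation}
\label{swap}
|\Psi(k+j,i)-\Psi(k,i+j)|\lesssim h\sqrt\rho\;.
\end{equation}
Couple $\Sigma_{k+j}-\Sigma_k$ with $\sqrt jZ'$, and independently $\Sigma_k$
with $\sqrt kZ''$. Take
\[
Z=\frac{\sqrt iZ^\circ+\sqrt jZ'+\sqrt kZ''}{\sqrt{i+j+k}}\;,\qquad
w_2=h(\Sigma_{k+j}+\sqrt iZ^\circ)\;,\qquad
D=h(\Sigma_{k+j}-\Sigma_k-\sqrt jZ')\;.
\]
Then (\ref{linear}) applies with $\eta\lesssim h$. Each $D(u_l)$ is centered,
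with $L^2$ norm $\lesssim h$. By (\ref{osc}),
$\|\Omega_l\|_2\leqslant C\rho\sqrt r$. Apply Lemma \ref{le:hyper}, where
$\varrho\leqslant2\rho$. W.h.p., for all $l$, $|\E[D(u_l)|Z]|\lesssim\rho h$ and
$\E[\Omega_l|Z]\lesssim\rho\sqrt r$. The right side of (\ref{linear}) is
therefore $\lesssim h^2/\delta+h^2/\sqrt r+\rho h+\rho\sqrt r$. The choice
$r=h^2/\rho$ gives (\ref{swap}).

Let $N_0=N-\lambda$ if $|N-\lambda|\leqslant\ell\sqrt n$, which holds w.h.p., and
$N_0=0$ otherwise. By (\ref{swap}), up to $\tilde O(h\sqrt\rho)$, the quantity
$\E f(\|h\Sigma_n\|)=\Psi(n,0)$ equals $\Psi(n-2m,2m)$, and
$\E f(\|\tilde Z\|)=\E\Psi(N,m)$ equals $\E\Psi(n-2m,2m+N_0)$. To compare these,
couple $\Sigma_{n-2m}$ with $\sqrt{n-2m}\,Z''$, independently of $Z^\circ$ and $N_0$.
Use (\ref{linear}) with $r=h$ and
\[
Z=h(\sqrt{n-2m}\,Z''+\sqrt{2m}\,Z^\circ)\;,\qquad
w_1=h(\Sigma_{n-2m}+\sqrt{2m}\,Z^\circ)\;,\qquad D=\beta Z^\circ\;,
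\]
where $\beta=h(\sqrt{2m+N_0}-\sqrt{2m})$. The variable $\beta$ is independent
of $(Z,Z^\circ)$. It satisfies $|\beta|\lesssim h/\rho$, and
$|\E\beta|\lesssim h^2/\rho^3$ by Taylor's formula. So one can take
$\eta\lesssim h/\rho$. Lemma \ref{le:hyper} gives
$\E[\Omega_l|Z]\lesssim h^{3/2}/\rho$ w.h.p. The right side of (\ref{linear}) is
\[
\lesssim\frac{h^2}{\rho^2\delta}+\frac{h^{3/2}}{\rho^2}+\frac{h^2}{\rho^3}
+\frac{h^{3/2}}\rho\lesssim hn^{-1/150}\;.
\]
This ends Step 3, and proves (\ref{main}).

\medskip\noindent
\emph{Positivity of $Q$.} Gaussian measures are log-concave, so $\log F$ is
concave on $(0,+\infty)$. There $0<F<1$, and $F$ tends to $1$. Hence
$F'(x)>0$ for all $x>0$. Let $\gamma=\I_{g<\varepsilon}$. By Lemma
\ref{le:gauss}(c), the functions $F_\gamma'$ are H\"older uniformly in
$\varepsilon$. They are nonnegative, and their integrals
$\P(g(\tau)<\varepsilon)$ tend to $0$ with $\varepsilon$. So they tend to $0$
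uniformly. For $\varepsilon$ small enough,
$Q(x)\geqslant\varepsilon(F'(x)-F_\gamma'(x))>0$.
\end{proof}

For testing, it is convenient to absorb the correction into the limit
variable. Let
\begin{equation}
\label{Fn}
F^{(n)}(x)=\P\Big(T-\frac{g(\tau)}{6\sqrt n}\leqslant x\Big)\;.
\end{equation}

\begin{coro}
\label{co:main}
Let $g$ be as in Theorem \ref{th:main}.
\begin{enumerate}
\item[(a)] $\sqrt n\,\sup_x|\P(T_n^*\leqslant x)-F(x)|$ converges to
$\frac16\sup_xQ(x)$, which is positive and finite.
\item[(b)] Let $0<\alpha<1$ and $F(x_\alpha)=1-\alpha$. The test rejecting
when $T_n^*>x_\alpha$ has level $\alpha-Q(x_\alpha)/(6\sqrt n)+o(n^{-1/2})$.
This is strictly less than $\alpha$ for $n$ large enough.
\item[(c)] $\sup_x|\P(T_n^*\leqslant x)-F^{(n)}(x)|\leqslant C\,n^{-1/2-1/500}$.
\end{enumerate}
\end{coro}
\begin{proof}
Only (c) needs an argument. Let $\gamma$ take finitely many values in
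$[0,M]$. Splitting according to the value of $\gamma(\tau)$, then using Lemma
\ref{le:gauss}(c),
\[
\P\Big(x<T\leqslant x+\frac{h\gamma(\tau)}6\Big)
=\frac h6\int_0^MF'_{\I_{\gamma\geqslant u}}\Big(x+\frac{hu}6\Big)\dd u
=\frac h6F_\gamma'(x)+O(h^{3/2})\;.
\]
Enclose $g$ between two such functions, each within $h$ of $g$. For both,
$|F_\gamma'-Q|\leqslant Ch$ by the same lemma. Hence
$F^{(n)}=F+hQ/6+O(h^{3/2})$ uniformly.
\end{proof}

\section{Statistical Application}
\label{stats}
\subsection{Implementation}
The practical advantage of the WKS test is that a single simulation
serves for a whole database of gene sets. The corrected CDF (\ref{Fn})
keeps that advantage, because the law of $(T,g(\tau))$ does not depend on
$n$. The algorithm of \citet{CY15} only has to store one more number per
trajectory.

\begin{algorithm}
\caption{Corrected p-values}
\begin{algorithmic}[1]
\STATE Simulate trajectories of the process $Z$ of (\ref{defZ}),
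\STATE for each of them, store the maximum $T$ of $|Z|$ and the weight
$g(\tau)$ at its location,
\STATE for a gene set of size $n$ with observed statistic $x$, return the
proportion of stored pairs such that $T-g(\tau)/(6\sqrt n)>x$.
\end{algorithmic}
\end{algorithm}

When the data are replaced by their ranks, $g(t)=2(1-t)$, and the amount
to be subtracted from $T$ is $(1-\tau)/(3\sqrt n)$. Monte-Carlo and
discretization errors come in addition to the bound of Corollary
\ref{co:main}(c).

\subsection{Validity of asymptotics for small p-values}
Multiple testing requires thresholds far below $n^{-1/2}$, for which an
additive bound is not informative. The coupling gives a relative bound:
uniformly over all $x$ such that $1-F(x)\geqslant n^{-9}$,
\[
\frac{\P(T_n^*>x)}{1-F(x)}=1+O(n^{-1/2+o(1)})\;.
\]
Indeed, by Lemma \ref{le:coupling}, $|T_n^*-T|\leqslant\eta$ w.h.p., for some
$\eta\lesssim h$. By Ehrhard's inequality \citep[section 4.2]{Bog98},
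$\Phi^{-1}\circ F$ is concave on $(0,+\infty)$. As $F'$ is bounded, this
implies $F'(x)\leqslant C(1+|x|)(1-F(x))$. In the range considered,
$x\leqslant\ell$, hence $1-F(x\pm\eta)=(1-F(x))(1+O(\ell\eta))$. The same
argument applies to $F^{(n)}$ in place of $F$.

\subsection{Comparison with the classical KS test}
Since $Q(x)=F'(x)\,\E[g(\tau)\,|\,T=x]$, the expansion (\ref{main}) has the
same form as (\ref{classical}). The classical shift $1/(6\sqrt n)$ is
multiplied by the mean weight at the point of largest deviation. Applying
the classical shift to the WKS test leaves an error of order $n^{-1/2}$ at
every $x>0$ where that mean differs from $1$.

The coefficient can be checked independently on an example. Let
$g=\I_B/\beta$, where $B$ has Lebesgue measure $\beta\in(0,1)$. Let $n_B$ be
the number of genes that fall in $B$. Given $n_B$, the variable
$\sqrt{n_B/n}\,T_n^*$ is a classical KS statistic with sample size $n_B$.
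Denote by $F_0$ Kolmogorov's CDF, so that $F(x)=F_0(x\sqrt\beta)$. Averaging
(\ref{classical}) over the binomial law of $n_B$ gives
\[
\P(T_n^*\leqslant x)=F_0(x\sqrt\beta)+\frac{F_0'(x\sqrt\beta)}{6\sqrt{n\beta}}+o(n^{-1/2})
=F(x)+\frac{F'(x)}{6\beta\sqrt n}+o(n^{-1/2})\;.
\]
This agrees with Theorem \ref{th:main}, since here $g(\tau)=1/\beta$.

\section{Conclusion}
The convergence in distribution of the WKS statistic has been refined into a
uniform expansion, valid for bounded measurable weights. The error of the
asymptotic test has exact order $n^{-1/2}$. Its leading term is on the
conservative side, in agreement with the simulations of \citet{CY15}.
Subtracting $g(\tau)/(6\sqrt n)$ from each simulated maximum removes that term.

Some questions are left open. By analogy with (\ref{classical}), a remainder
of order $1/n$ may be expected for regular weights, but this is not proved
here. The constant in (\ref{main}) is not explicit, so the gain at a given
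gene set size remains to be measured numerically. Unbounded weights, and
sampling without replacement from a finite genome, are not covered.

\end{document}
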